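\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\md}{\mathit{md}}
\newcommand{\ext}{\mathit{ext}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE The Metric Distortion of Randomized Majoritarian Rules: $4-3/m$ Is Optimal Unless $m$ Is Divisible by Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized social choice function (RSCF) is majoritarian if it uses only the outcomes of the pairwise majority comparisons. Frank and Lederer showed that the best metric distortion of such rules tends to $4$ as the number $m$ of alternatives grows. For fixed $m$, the best known bounds were $4-\frac1m$ from above, and $4-\frac3m$ (odd $m$) or $4-\frac3{m-1}$ (even $m$) from below. We prove that a polynomial-time computable majoritarian RSCF has metric distortion at most $4-\frac3m$ for every $m\geq3$, and that this is optimal among majoritarian RSCFs if and only if $m$ is not divisible by four. For multiples of four, the optimum is $4-\frac3m-\frac3{m^3}+O(m^{-4})$. Next, we show that the best Pareto-optimal majoritarian RSCF has metric distortion $4-\frac2m-O(m^{-2})$, and exactly $4-\frac2m$ if $m\equiv2\pmod4$. Finally, our upper bound carries over to the median cost. Together with a known lower bound, this shows that the optimal median distortion over all RSCFs is $4-\frac3m$ for every odd $m\geq3$.
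\end{abstract}

\section{Introduction}

Many voting rules look at the ballots only to find out, for each pair of alternatives, which one a majority prefers. These rules are called \emph{majoritarian}. Since the majority relation may be cyclic, it is natural to let them randomize. This leads to majoritarian \emph{randomized social choice functions (RSCFs)}, of which the C1 maximal lottery (C1ML) rules are the best-known examples.

Distortion \citep{PR06} measures how much a rule loses through its limited information. In the metric version \citep{ABEPS18}, voters and alternatives are points of an unknown metric space, and each voter ranks the alternatives by distance. The \emph{metric distortion} of an RSCF is the largest factor by which the expected total distance from the voters to the winner can exceed the total distance to the best alternative.

\citet{FL24} proved that C1ML rules have metric distortion at most $4$. They also proved that no majoritarian RSCF on $m\geq3$ alternatives beats $4-\frac3m$ for odd $m$, or $4-\frac3{m-1}$ for even $m$. This settles the limit $m\to\infty$ but not the problem for a given $m$, and the distortion of C1ML rules approaches $4$ at least exponentially fast. By computer, Frank and Lederer verified that their lower bound is attained for $m\in\{3,5,7,9\}$. The best upper bound for general $m$ that we know of is $4-\frac1m$, due to \citet{KKKM26}.

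\paragraph{Our Contribution.}
We first show that the optimal majoritarian RSCF has metric distortion at most $4-\frac3m$ for every $m\geq3$ (Theorem~\ref{thm:main}). Hence, the lower bound of Frank and Lederer is tight for all odd $m$. For even $m$, their bound is never tight. If $m\equiv2\pmod4$, we raise it to $4-\frac3m$. If $m$ is divisible by four, a parity obstruction makes the optimum strictly smaller than $4-\frac3m$. In this case, we determine the optimum exactly for $m=4$ and up to an additive $O(m^{-4})$ in general. Table~\ref{tab} summarizes these results. The main idea is to split the majority relation into blocks along its covering relation and to prove one quadratic inequality per block.

Secondly, we study the price of Pareto-optimality (Theorem~\ref{thm:pareto}). We give a Pareto-optimal majoritarian RSCF with metric distortion at most $4-\frac2m$. Within this class, the bound is exact for $m\equiv2\pmod4$ and tight up to $O(m^{-2})$ otherwise. In particular, no optimal majoritarian RSCF is Pareto-optimal when $m\geq10$.

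Finally, we extend the bound $4-\frac3m$ to the median and all higher percentiles of the voters' costs (Theorem~\ref{thm:median}). For the median and odd $m$, it matches a lower bound of \citet{KKKM26} that holds for \emph{all} RSCFs, including those that read the full rankings.

\begin{table}[t]
\centering
\caption{The optimal metric distortion of majoritarian RSCFs on $m\geq3$ alternatives. The earlier lower bounds (LB) are due to \citet{FL24}, who also matched them for odd $m\leq9$. The earlier upper bound (UB) is due to \citet{KKKM26}.}
\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
 & Earlier LB & Earlier UB & This paper\\
\midrule
$m$ odd & $4-\frac3m$ & $4-\frac1m$ & $4-\frac3m$\\
$m\equiv2\pmod4$ & $4-\frac3{m-1}$ & $4-\frac1m$ & $4-\frac3m$\\
$m\equiv0\pmod4$ & $4-\frac3{m-1}$ & $4-\frac1m$ & $4-\frac3m-\frac3{m^3}+O(m^{-4})$\\
\bottomrule
\end{tabular}
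\end{table}

\paragraph{Related Work.}
Without restrictions on the information used, the optimal metric distortion of deterministic rules is $3$ \citep{ABEPS18,GHS20}. For RSCFs, it is at least $2.112$ \citep{CR22}. The upper bound of $2.753$ by \citet{CRWW24} has recently been lowered to about $2.125$ in a series of papers \citep{Fra26,Ye26,Sha26,CFHRWY26}. For RSCFs that see only the pairwise vote counts, the optimum is $3$ \citep{GKM17,CRWW24}, and for deterministic majoritarian rules it is $5$ \citep{ABEPS18}. All these values refer to an unbounded number of alternatives.

Our starting point is the reduction of \citet{FL24} from distortion to path lengths in the majority relation. Its upper-bound part is related to earlier results of \citet{ABEPS18} and \citet{Kem20}. The optimal rule that we analyze was also defined by Frank and Lederer; what is new here is its analysis.

The other closely related paper is by \citet{KKKM26}. They modify the game that defines C1 maximal lotteries by giving the first player payoff $1$ when both players pick the same alternative. This game has value at least $\frac1m$, which yields distortion $4-\frac1m$ for both total and percentile costs. They also show that the resulting rule is the Uncovered Set Min-Cover rule of \citet{AP17}. The game that describes the distortion exactly has payoff $3$ on the diagonal, but it also has penalties for covered alternatives. Most of our work goes into controlling these penalties.

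We use standard facts about the covering relation \citep{Fis77,Mil80}. Its connection to Pareto-optimal majoritarian rules was worked out by \citet{BGH16}. Parity arguments for tournament games appear, for instance, in the work of \citet{LLL93}.

\section{Model}

We largely keep the notation of \citet{FL24}. A \emph{profile} $R$ consists of a strict ranking $\succ_v$ of a set $X$ of $m$ alternatives for each of $n\geq1$ voters $v$. Its \emph{majority relation} $\succsim_R$ has $x\succsim_R y$ for distinct $x,y$ if at least $n/2$ voters rank $x$ above $y$. A complete relation without ties between distinct alternatives is a \emph{tournament}, and we write $\succ$ for it. Every complete relation is the majority relation of some profile \citep{McG53}. A tournament is \emph{regular} if every alternative beats exactly half of the others, and regular tournaments exist for every odd order. A \emph{Condorcet winner} is an alternative that beats all others.

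\subsection{Randomized Social Choice Functions}

A \emph{lottery} is a probability distribution on $X$, and we identify an alternative with the lottery that is concentrated on it. An RSCF $f$ maps each profile $R$ to a lottery $f(R)$, which gives probability $f(R,x)$ to $x$. It is \emph{majoritarian} if $f(R)$ depends only on $\succsim_R$. It is \emph{Pareto-optimal} if $f(R,y)=0$ whenever all voters rank some other alternative $x$ above $y$.

\subsection{Metric Distortion}

A (pseudo)metric $d$ on the voters and alternatives is \emph{consistent} with $R$ if $x\succ_v y$ implies $d(v,x)\leq d(v,y)$. Let $sc(x,d)=\sum_v d(v,x)$. The metric distortion of a lottery $p$ in $R$ is
\[
\dist(p,R)=\sup_d\frac{\sum_x p(x)\,sc(x,d)}{\min_y sc(y,d)},
\]
where $d$ ranges over the consistent metrics, $0/0=1$, and $c/0=\infty$ for $c>0$. We write $\dist_m(f)$ for the supremum of $\dist(f(R),R)$ over all profiles with $m$ alternatives and any number of voters. The infimum of $\dist_m(f)$ over all majoritarian RSCFs is denoted by $\opt_m$.

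The \emph{majority distance} $\md(x,y)$ in a complete relation $\succsim$ is the length of a shortest directed path from $x$ to $y$, or $\infty$ if no such path exists. With the convention $0\cdot\infty=0$, we put
\[
r(p,{\succsim})=1+2\max_{y\in X}\sum_{x\in X}p(x)\md(x,y).
\]

\section{Analysis of the Optimal Majoritarian Rule}\label{sec:main}

The following result turns our problem into a question about tournaments.

\begin{proposition}[{\citealp[Proposition 1]{FL24}}]\label{prop:FL}
For a majoritarian RSCF $f$ and a profile $R$ with $m\geq3$ alternatives,
\[
\dist(f(R),R)\leq r(f(R),{\succsim_R})\leq\dist_m(f).
\]
\end{proposition}

The first inequality applies to any lottery in place of $f(R)$, since every lottery is the outcome of some majoritarian RSCF at $R$. Let $f^*$ be a majoritarian RSCF that always returns a minimizer of $r(\cdot,{\succsim_R})$. A minimizer can be found in polynomial time by a linear program over the alternatives that can reach all others. Breaking ties in $\succsim$ deletes arcs and thus cannot decrease any distance. Proposition~\ref{prop:FL} and McGarvey's theorem therefore give
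\begin{equation}\label{eq:opt}
\opt_m=\dist_m(f^*)=\max_{\succ}\min_p r(p,{\succ}),
\end{equation}
where $\succ$ ranges over the tournaments on $m$ alternatives. We can now state our main result.

\begin{theorem}\label{thm:main}
Let $m\geq3$.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item $\dist_m(f^*)\leq4-\frac3m$.
\item If $m$ is not divisible by $4$, then $\dist_m(f)\geq4-\frac3m$ for every majoritarian RSCF $f$. Hence, $\opt_m=4-\frac3m$.
\item If $m$ is divisible by $4$, then $\opt_m=4-\frac3{m-\delta_m}$ for a number $\delta_m$ with
\[
\frac1{m+8}\leq\delta_m\leq\frac{m+12}{(m+3)^2}.
\]
Hence, $\opt_m=4-\frac3m-\frac3{m^3}+O(m^{-4})$. Moreover, $\opt_4=\frac{29}9$.
\end{enumerate}
\end{theorem}

We prove Claims (1) and (2) in this section. Claim (3) refines the same arguments and is proved in Appendix~\ref{app}.

\subsection{The Upper Bound}\label{sec:upper}

Fix a tournament $\succ$. Let $a(x,y)$ be $1$ if $x\succ y$, $-1$ if $y\succ x$, and $0$ if $x=y$. We say that $x$ \emph{covers} $y$ if $x\neq y$ and $a(x,z)\geq a(y,z)$ for all $z\in X$. Equivalently, $x\succ y$ and there is no $z$ with $y\succ z\succ x$, which is to say that $\md(y,x)\geq3$. Covering is a strict partial order. So, the set $U$ of uncovered alternatives is non-empty, and every alternative outside $U$ is covered by a member of $U$.

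We define the \emph{gain} $g(x,y)=3-2\md(x,y)$. It satisfies
\begin{equation}\label{eq:gain}
g(x,x)=3,\qquad
g(x,y)\begin{cases}=a(x,y)&\text{if $y\neq x$ does not cover $x$,}\\ \leq-3&\text{if $y$ covers $x$,}\end{cases}
\end{equation}
and $r(p,{\succ})=4-\min_y\sum_xp(x)g(x,y)$. For a weight function $q\colon X\to\mathbb R_{\geq0}$, we write $q(B)=\sum_{y\in B}q(y)$ and $g(x,q)=\sum_yg(x,y)q(y)$. We call $q$ \emph{$S$-feasible} for a set $S\subseteq X$ if $g(x,q)\leq3$ for all $x\in S$.

\begin{lemma}\label{lem:dual}
Let $M>0$, and let $S\neq\emptyset$ be a set of alternatives each of which can reach all of $X$. If every $S$-feasible $q$ has $q(X)\leq M$, then some lottery $p$ with support in $S$ has $r(p,{\succ})\leq4-\frac3M$.
\end{lemma}
\begin{proof}
The gains on $S\times X$ are finite. If there is no such $p$, the minimax theorem yields a lottery $q$ on $X$ with $g(x,q)<\frac3M$ for all $x\in S$. Then $M'q$ is $S$-feasible for some $M'>M$, a contradiction.
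\end{proof}

If no alternative is covered, the bound $q(X)\leq m$ for $X$-feasible $q$ is easy. Skew-symmetry of $a$ gives $3q(X)\geq\sum_xq(x)g(x,q)=3\sum_xq(x)^2\geq3q(X)^2/m$. Covered alternatives break this computation because they add negative terms. We will repair it by grouping them with alternatives that cover them.

\begin{lemma}\label{lem:partition}
The set $X$ can be partitioned into blocks of the following four types.
\begin{enumerate}[label=(\Alph*),leftmargin=*]
\item $\{z\}$, where $z\in U$.
\item $\{z,y\}$, where $z\in U$ and $z$ is the only alternative in $X$ that covers $y$.
\item $\{z\}\cup Y$, where $|Y|\geq2$ and $z\in U$ covers all members of $Y$.
\item $\{z_1,z_2,y\}$, where $z_1,z_2\in U$ both cover $y$, and $z_1\succ z_2$.
\end{enumerate}
\end{lemma}
\begin{proof}
As long as some unassigned $z\in U$ covers at least two unassigned alternatives, form a block of type (C) from $z$ and \emph{all} unassigned alternatives that it covers. Consider the moment at which this process stops. For each unassigned $y\notin U$, let $K(y)\neq\emptyset$ be the set of members of $U$ that cover $y$. All members of $K(y)$ are unassigned, since otherwise $y$ would have been put in a block. Because the process has stopped, the sets $K(y)$ are pairwise disjoint.

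If $|K(y)|\geq2$, we form a block of type (D) from $y$ and two members of $K(y)$. If $K(y)=\{z\}$, we claim that $\{z,y\}$ is of type (B). Suppose that some $y'\neq z$ covers $y$. Then $y'\notin U$, and by transitivity $z$ is the only member of $U$ that covers $y'$. As $z$ is unassigned, so is $y'$. Thus, $z$ covers two unassigned alternatives, a contradiction. Finally, the remaining members of $U$ become blocks of type (A).
\end{proof}

For the rest of this subsection, assume that $\succ$ has no Condorcet winner. Let $W\supseteq U$ be the set of alternatives $x$ with $\md(x,y)\leq3$ for all $y$. Fix a partition as in Lemma~\ref{lem:partition} and a $W$-feasible $q$. For a block $B$ and $x\in B$, define
\begin{gather*}
w_B=q(B),\qquad \lambda_B=3-\frac{3w_B}{|B|},\qquad \ext(x)=\sum_{y\notin B}a(x,y)q(y),\\
s(x)=\lambda_B-\ext(x),\qquad \Delta_B=\sum_{x\in B}q(x)s(x).
\end{gather*}
We call $s(x)$ the \emph{slack} of $x$. By skew-symmetry, $\sum_{x\in X}q(x)\ext(x)=0$, so $\sum_B\Delta_B=\sum_Bw_B\lambda_B$. Since $w_B\lambda_B+3(w_B-|B|)^2/|B|=3(|B|-w_B)$, we obtain the identity
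\begin{equation}\label{eq:identity}
3\bigl(m-q(X)\bigr)=\sum_B\left(\Delta_B+\frac{3(w_B-|B|)^2}{|B|}\right).
\end{equation}
Individual slacks can be negative, but their weighted sum over a block cannot.

\begin{lemma}\label{lem:block}
Every block $B$ satisfies $\Delta_B\geq0$.
\end{lemma}
\begin{proof}
We use two observations. First, if $x,y\in B$ and $x$ covers $y$, then $\ext(x)\geq\ext(y)$ and hence $s(y)\geq s(x)$. Second, if $x\in B\cap W$ is not covered by any alternative outside $B$, then \eqref{eq:gain} and feasibility give $\ext(x)\leq3-\sum_{y\in B}g(x,y)q(y)$. This applies in particular to every $x\in B\cap U$.

\emph{Type (A).} We have $\ext(z)\leq3-3q(z)=\lambda_B$, so $s(z)\geq0$.

\emph{Type (B).} As $z$ is not a Condorcet winner, there is an $x$ with $x\succ z$. This $x$ does not cover $y$, so $\md(y,x)\leq2$ and $\md(y,z)=3$. Hence, $y\in W$ and $g(y,z)=-3$. It follows that
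\[
\ext(z)\leq3-3q(z)-q(y)\qquad\text{and}\qquad\ext(y)\leq3-3q(y)+3q(z).
\]
With $t=\frac12(q(y)-3q(z))$, these inequalities read
\begin{equation}\label{eq:B}
s(z)\geq-t\qquad\text{and}\qquad s(y)\geq3t.
\end{equation}
If $t\leq0$, then $s(y)\geq s(z)\geq0$. If $t>0$, then $\Delta_B\geq t(3q(y)-q(z))\geq0$.

\emph{Type (C).} We have $\ext(z)\leq3-3q(z)-q(Y)\leq3-w_B$. Therefore,
\begin{equation}\label{eq:C}
s(x)\geq s(z)\geq w_B\Bigl(1-\frac3{|B|}\Bigr)\geq0\qquad\text{for all }x\in B.
\end{equation}

\emph{Type (D).} Write $q_i=q(z_i)$ and note that $\lambda_B=3-q_1-q_2-q(y)$. We have $\ext(z_1)\leq3-3q_1-q_2-q(y)$ and $\ext(z_2)\leq3+q_1-3q_2-q(y)$. Therefore,
\begin{equation}\label{eq:D}
s(y)\geq s(z_1)\geq2q_1\qquad\text{and}\qquad s(z_2)\geq2q_2-2q_1.
\end{equation}
This gives
\begin{equation}\label{eq:D2}
\Delta_B\geq q(y)s(y)+2(q_1^2-q_1q_2+q_2^2)\geq0.\qedhere
\end{equation}
\end{proof}

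\begin{proof}[Proof of Claim (1) of Theorem~\ref{thm:main}]
By \eqref{eq:opt}, it suffices to consider a tournament $\succ$. If it has a Condorcet winner $x$, then $r(x,{\succ})=3\leq4-\frac3m$. Otherwise, \eqref{eq:identity} and Lemma~\ref{lem:block} show that $q(X)\leq m$ for every $W$-feasible $q$. Lemma~\ref{lem:dual} then provides a lottery $p$ on $W$ with $r(p,{\succ})\leq4-\frac3m$.
\end{proof}

\subsection{The Lower Bound}

The analysis of type (B) is tight when $y$ has three times the weight of $z$. This suggests building hard instances from single alternatives and such pairs.

\begin{lemma}\label{lem:lower}
Let $A$ be the skew-symmetric $\{0,\pm1\}$-matrix of a tournament on a set $I$. Let $\nu_i\in\{1,2\}$ and $w_i>0$ for $i\in I$ satisfy $\sum_i\nu_i=m\geq3$ and
\[
\frac{3w_i}{\nu_i}+(Aw)_i\leq3\qquad\text{for all }i\in I.
\]
Then $\opt_m\geq4-3/\sum_iw_i$.
\end{lemma}
\begin{proof}
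Replace each $i$ with $\nu_i=1$ by one alternative of weight $w_i$. Replace each $i$ with $\nu_i=2$ by two alternatives $z_i\succ y_i$ of weights $\frac14w_i$ and $\frac34w_i$, respectively. All other comparisons are inherited from $A$, so $z_i$ covers $y_i$. Call the resulting weight function $q$.

Let $x$ be an alternative that replaces $i$. By \eqref{eq:gain}, the alternatives that replace other elements contribute at most $(Aw)_i$ to $g(x,q)$. Those that replace $i$ contribute $3w_i$ if $\nu_i=1$. If $\nu_i=2$, they contribute $3\cdot\frac14w_i+\frac34w_i=\frac32w_i$ for $x=z_i$, and at most $3\cdot\frac34w_i-3\cdot\frac14w_i=\frac32w_i$ for $x=y_i$. Thus, $q$ is $X$-feasible. For every lottery $p$, averaging over $y$ with the weights $q$ shows that $\min_y\sum_xp(x)g(x,y)\leq3/q(X)$. The lemma now follows from \eqref{eq:opt}.
\end{proof}

\begin{proof}[Proof of Claim (2) of Theorem~\ref{thm:main}]
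If $m$ is odd, take a regular tournament on $m$ elements and $\nu_i=w_i=1$; this recovers the bound of \citet{FL24}. If $m\equiv2\pmod4$, take a regular tournament on $m/2$ elements and $\nu_i=w_i=2$. In both cases, $Aw=0$ and $\sum_iw_i=m$, so Lemma~\ref{lem:lower} applies.
\end{proof}

\paragraph{Remark 1.}
\citet[Theorem 1]{FL24} show that $\dist_m(f)\geq4-(\frac13)^{\lfloor(m-3)/2\rfloor}$ for every C1ML rule $f$. By Theorem~\ref{thm:main}, no C1ML rule is therefore optimal among majoritarian RSCFs for any fixed $m\geq5$.

\paragraph{Remark 2.}
The proof of Claim (1) only uses lotteries on alternatives that reach all others in at most three steps. So, the bound $4-\frac3m$ can be achieved by a majoritarian RSCF for which every possible winner has metric distortion at most $7$. The next section shows that $7$ cannot be lowered for $m\geq10$.

\section{Pareto-Optimal Majoritarian Rules}

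The proof of the upper bound may put probability on covered alternatives, and these can be Pareto-dominated. We now determine what it costs to avoid them. The \emph{ex post distortion} of $f$ on $m$ alternatives is the supremum of $\dist(x,R)$ over all profiles $R$ with $m$ alternatives and all $x$ with $f(R,x)>0$.

\begin{theorem}\label{thm:pareto}
Let $m\geq3$, and let $m'$ be the largest integer with $m'\leq m$ and $m'\equiv2\pmod4$.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item There is a Pareto-optimal majoritarian RSCF $f$ with $\dist_m(f)\leq4-\frac2m$ and ex post distortion at most $5$.
\item If a majoritarian RSCF $f$ is Pareto-optimal or has ex post distortion below $7$ on $m$ alternatives, then $\dist_m(f)\geq4-\frac2{m'}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Claim (1):} Let $a_R(x,y)$ be $1$, $0$, or $-1$ according to whether $x$ wins, ties, or loses its majority comparison with $y$, with $a_R(x,x)=0$. Order the alternatives by decreasing value of $\sum_za_R(x,z)$, using a fixed order when values are equal. Resolve each majority tie in favor of the earlier alternative. This yields a tournament $\succ$ that depends only on $\succsim_R$. Let $f(R)$ minimize $r(\cdot,{\succ})$ among the lotteries on the uncovered set $U$ of $\succ$.

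Suppose that all voters rank $x$ above $y$. Then $a_R(x,z)\geq a_R(y,z)$ for all $z$, with strict inequality for $z=y$. So, $x\succ y$ and $x$ is earlier than $y$. If $y\succ z$, then either $a_R(x,z)=1$, or $a_R(x,z)=a_R(y,z)=0$ and $y$ is earlier than $z$. In both cases $x\succ z$. Hence, $x$ covers $y$, which shows that $f$ is Pareto-optimal. Members of $U$ reach all alternatives in at most two steps, so the ex post distortion is at most $5$ by Proposition~\ref{prop:FL}.

Next, let $q$ be $U$-feasible. Assign each covered alternative to a member of $U$ that covers it. This partitions $X$ into blocks, each of which contains exactly one $z\in U$. Define $w_B$ and $\ext$ for this partition as in Section~\ref{sec:upper}. For every $x$ in the block $B$ of $z$, we have
\[
\ext(x)\leq\ext(z)\leq3-3q(z)-q(B\setminus\{z\})\leq3-\frac{2w_B}{|B|},
\]
where the last step is checked separately for $|B|=1$ and $|B|\geq2$. By skew-symmetry and the Cauchy--Schwarz inequality,
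\[
0=\sum_xq(x)\ext(x)\leq3q(X)-2\sum_B\frac{w_B^2}{|B|}\leq3q(X)-\frac{2q(X)^2}m.
\]
Thus, $q(X)\leq\frac{3m}2$. Lemma~\ref{lem:dual} gives $r(f(R),{\succsim_R})\leq r(f(R),{\succ})\leq4-\frac2m$, and Proposition~\ref{prop:FL} proves the claim.

\medskip
\textbf{Claim (2):} Let $k=m'/2$, which is odd. Take a profile on $k$ alternatives whose majority relation is a regular tournament. In every ranking, replace alternative $i$ by $z_i$ immediately followed by $y_i$, and append $m-m'$ further alternatives at the bottom. Call the resulting profile $R$. Every alternative outside $Z=\{z_1,\dots,z_k\}$ is both Pareto-dominated and covered.

We claim that the support of $f(R)$ lies in $Z$. This is clear if $f$ is Pareto-optimal. For the other hypothesis, suppose that $f(R,x)>0$ for some $x\notin Z$. There is a majoritarian rule $f'$ that always selects a single alternative from the support of $f$ and that selects $x$ at $R$. Since $x$ is covered, Proposition~\ref{prop:FL} gives $\dist_m(f')\geq7$. So, the ex post distortion of $f$ is at least $7$, a contradiction.

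Finally, $\sum_j\md(z_i,y_j)\geq1+\frac{k-1}2+2\cdot\frac{k-1}2=\frac{3k-1}2$ for every $i$. Averaging over the targets $y_j$ gives $r(f(R),{\succsim_R})\geq1+\frac{3k-1}k=4-\frac2{m'}$, and we conclude with Proposition~\ref{prop:FL}.
\end{proof}

\paragraph{Remark 3.}
The bounds in Theorem~\ref{thm:pareto} coincide for $m\equiv2\pmod4$, and they always differ by $O(m^{-2})$ because $m'\geq m-3$. For $m\geq10$, we have $4-\frac2{m'}>4-\frac3m$. Every majoritarian RSCF with distortion at most $4-\frac3m$ then fails Pareto-optimality and has ex post distortion at least $7$.

\section{Percentile Costs}

For $\alpha\in[\frac12,1)$, the \emph{$\alpha$-percentile cost} of $x$ is the $(\lfloor\alpha n\rfloor+1)$-st smallest of the distances $d(v,x)$. Using this cost in place of $sc(x,d)$ defines the \emph{$\alpha$-percentile distortion}; as before, the cost of a lottery is the expected cost of its outcome. The case $\alpha=\frac12$ is the \emph{median distortion}.

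\citet[Theorem A]{KKKM26} prove that every RSCF has $\alpha$-percentile distortion at least $5-2\lfloor\alpha m+2\rfloor/m$ on $m$ alternatives. For the median and odd $m$, this equals $4-\frac3m$, whereas their upper bound is $4-\frac1m$. Theorem~\ref{thm:main} closes this gap through a path argument in the style of \citet{ABEPS18}.

\begin{theorem}\label{thm:median}
For all $m\geq3$ and $\alpha\in[\frac12,1)$, the $\alpha$-percentile distortion of $f^*$ on $m$ alternatives is at most $4-\frac3m$. Consequently, for odd $m\geq3$, the optimal median distortion over all RSCFs is exactly $4-\frac3m$.
\end{theorem}
\begin{proof}
Fix a profile $R$ and a consistent metric $d$. Let $y$ minimize the $\alpha$-percentile cost, and let $c$ be its cost. The set $V'$ of voters within distance $c$ of $y$ has at least $\lfloor\alpha n\rfloor+1>n/2$ members. So, whenever $x\succsim_R z$ for distinct $x,z$, some $v\in V'$ ranks $x$ above $z$. For this voter,
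\[
d(x,y)\leq d(v,x)+c\leq d(v,z)+c\leq d(z,y)+2c.
\]
By induction, $d(x,y)\leq2c\,\md(x,y)$ for every $x$ that can reach $y$. All voters in $V'$ are thus within distance $(1+2\md(x,y))c$ of $x$, which bounds the cost of $x$. The expected cost of $f^*(R)$ is therefore at most $r(f^*(R),{\succsim_R})\cdot c$. This is at most $(4-\frac3m)c$ by Proposition~\ref{prop:FL} and Theorem~\ref{thm:main}. The second statement follows from the lower bound quoted above.
\end{proof}

\section{Conclusion}

We have shown that the optimal metric distortion of majoritarian RSCFs is $4-\frac3m$ for every $m\geq3$ that is not divisible by four, and $4-\frac3m-\frac3{m^3}+O(m^{-4})$ otherwise. Requiring Pareto-optimality changes the term $\frac3m$ to $\frac2m+O(m^{-2})$. For the median cost and odd $m$, the majority relation already suffices to match the worst-case guarantee of the best RSCF. Three exact values remain open: $\opt_m$ for $m=8,12,16,\dots$, the Pareto-optimal optimum for $m\not\equiv2\pmod4$, and the optimal median distortion over all RSCFs for even $m$.

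\appendix
\section{Proofs from Section \ref{sec:main}}\label{app}

It remains to prove Claim (3) of Theorem~\ref{thm:main}. We first show that near-equality in \eqref{eq:identity} is impossible when $4$ divides $m$. We then construct a tournament that almost attains the resulting bound, and we treat $m=4$ directly.

\begin{lemma}\label{lem:parity}
If $m\geq8$ is divisible by $4$, then $\opt_m\leq4-3/\bigl(m-\frac1{m+8}\bigr)$.
\end{lemma}
\begin{proof}
The stated bound exceeds $3$, so it suffices to consider tournaments without a Condorcet winner. We use the notation of Section~\ref{sec:upper}. By \eqref{eq:opt} and Lemma~\ref{lem:dual}, it suffices to derive a contradiction from a $W$-feasible $q$ with $m-q(X)<\frac1{m+8}$. Put
\[
e_B=w_B-|B|,\qquad E=\sum_B\frac{e_B^2}{|B|},\qquad D=\sum_B\Delta_B.
\]
By \eqref{eq:identity},
\begin{equation}\label{eq:small}
D+3E<\frac3{m+8}\leq\frac3{16}.
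\end{equation}
All summands in \eqref{eq:identity} are non-negative, so each of them is smaller than $1$.

\medskip
\textbf{Step 1: Sizes and weights of the blocks.}
A block with $|B|\geq4$ is of type (C). By \eqref{eq:C}, its summand in \eqref{eq:identity} would be at least
\[
w_B^2\Bigl(1-\frac3{|B|}\Bigr)+\frac{3(w_B-|B|)^2}{|B|}=(w_B-3)^2+3(|B|-3)\geq3.
\]
Hence, all blocks have size at most $3$. Since $E<\frac1{16}$, we also have $|e_B|<\frac14\sqrt{|B|}$ and thus $w_B>\frac34$.

Moreover, every block of type (D) has $q(y)\geq\frac12w_B$. Otherwise, \eqref{eq:D2} would give $\Delta_B\geq\frac12(q_1+q_2)^2\geq\frac18w_B^2$. The summand of $B$ would then be at least $\frac18w_B^2+(w_B-3)^2=1+\frac18(3w_B-8)^2\geq1$.

\medskip
\textbf{Step 2: Representatives.}
We claim that each block $B$ has a member $x_B$ that either covers all other members or is covered by all of them, such that
\begin{equation}\label{eq:rep}
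\sum_{x\in B}q(x)\,|s(x)-s(x_B)|\leq\Delta_B\qquad\text{and}\qquad\sum_{x\in B}q(x)\,|s(x)|\leq2\Delta_B.
\end{equation}
For types (A) and (C), and for type (B) with $t\leq0$, we have $s(x)\geq s(z)\geq0$ for all $x\in B$. So, $x_B=z$ works.

In the remaining cases, let $x_B=y$. Since $s(y)\geq s(x)$ for all $x\in B$, the first sum in \eqref{eq:rep} equals $w_Bs(y)-\Delta_B$. The second equals $\Delta_B+2\mu$, where $\mu=\sum_{x\in B}q(x)\max\{0,-s(x)\}$. It thus suffices to show that $w_Bs(y)\leq2\Delta_B$ and $\mu\leq\frac12\Delta_B$.

For type (B) with $t>0$, we have $q(z)\leq\frac13q(y)$, and \eqref{eq:B} gives $s(y)>0$ and $s(z)\geq-\frac13s(y)$. Hence, $\mu\leq\frac19q(y)s(y)$ and $\Delta_B\geq\frac89q(y)s(y)\geq\frac23w_Bs(y)$, which implies both inequalities.

For type (D), \eqref{eq:D2} and Step 1 give $\Delta_B\geq q(y)s(y)\geq\frac12w_Bs(y)$. By \eqref{eq:D}, only $z_2$ can have negative slack, and $\mu\leq\max\{0,2q_2(q_1-q_2)\}\leq\frac12q_1^2$. On the other hand, \eqref{eq:D2} gives $\Delta_B\geq\frac32q_1^2$. This proves the claim.

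\medskip
\textbf{Step 3: Parity.}
Let $H$ be a block of odd size if there is one, and an arbitrary block otherwise. For $h\in H$, define
\[
N(h)=\sum_{B\neq H}|B|\,a(h,x_B)\qquad\text{and}\qquad F(h)=\sum_{B\neq H}w_B\,a(h,x_B).
\]
If $|H|$ is odd, then $N(h)\equiv m-|H|\equiv1\pmod2$. Otherwise, all blocks have size $2$ by Step 1, and $N(h)/2$ is a sum of $\frac m2-1$ signs, which is an odd number of signs. In both cases, $|N(h)|\geq1$.

Let $x\in B\neq H$. By the choice of $x_B$, the differences $a(x,h)-a(x_B,h)$ for $h\notin B$ are all non-negative or all non-positive. Therefore,
\[
\sum_{h\in H}q(h)\,|a(x,h)-a(x_B,h)|\leq|\ext(x)-\ext(x_B)|=|s(x)-s(x_B)|.
\]
We multiply by $q(x)$ and sum over all $x\notin H$. With the skew-symmetry of $a$ and the first inequality in \eqref{eq:rep}, this gives
\[
\sum_{h\in H}q(h)\,|\ext(h)-F(h)|\leq D-\Delta_H.
\]
The second inequality in \eqref{eq:rep} says that $\sum_{h\in H}q(h)\,|\ext(h)-\lambda_H|\leq2\Delta_H$. So, there is an $h\in H$ with
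\[
|F(h)-\lambda_H|\leq\frac{D+\Delta_H}{w_H}\leq\frac83D.
\]
Since $\lambda_H=-3e_H/|H|$, we have $F(h)-\lambda_H-N(h)=\sum_{B\neq H}a(h,x_B)e_B+3e_H/|H|$. By the Cauchy--Schwarz inequality, the square of this expression is at most
\[
\Bigl(m-|H|+\frac9{|H|}\Bigr)E\leq(m+8)E=:\xi.
\]
Finally, \eqref{eq:small} yields $\xi<1$ and $\frac83D<\frac{8(1-\xi)}{m+8}\leq\frac{1-\xi}2$. We conclude that
\[
1\leq|N(h)|<\sqrt\xi+\frac{1-\xi}2\leq1,
\]
which is the desired contradiction.
\end{proof}

\begin{lemma}\label{lem:construction}
If $m\geq8$ is divisible by $4$, then $\opt_m\geq4-3/\bigl(m-\frac{m+12}{(m+3)^2}\bigr)$.
\end{lemma}
\begin{proof}
We will apply Lemma~\ref{lem:lower} with two single alternatives and $k=\frac m2-1$ pairs. Note that $k\geq3$ is odd.

\medskip
\textbf{Step 1: The tournament.}
On $\mathbb Z_k$, let $i$ beat $i+j$ for all odd $j\in\{1,\dots,k-1\}$. This is a regular tournament. In terms of the shift $(P\beta)_i=\beta_{i+1}$, its matrix is $C=P-P^2+\dots-P^{k-1}$. Hence, $C\one=0$ and $C(P+\mathrm{Id})=P-\mathrm{Id}$.

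Let $\sigma_i=1$ for $i=1,\dots,\frac{k-1}2$ and $\sigma_i=-1$ otherwise, and put $\rho=P\sigma-\sigma$. The vector $\rho$ has exactly two non-zero entries, and $2\sigma=(P+\mathrm{Id})\sigma-\rho$. Consequently,
\begin{equation}\label{eq:sigma}
\sigma\cdot\one=-1,\qquad\rho\cdot\rho=8,\qquad\sigma\cdot\rho=-4,\qquad2C\sigma=\rho-C\rho.
\end{equation}
We extend this tournament to $I=\{u,u'\}\cup\mathbb Z_k$ by setting $A_{uu'}=1$, $A_{ui}=\sigma_i$, and $A_{u'i}=-\sigma_i$ for $i\in\mathbb Z_k$. Vectors on $I$ are written as $b=(b_u,b_{u'},\beta)$ with $\beta\in\mathbb R^{\mathbb Z_k}$. Let $\nu=(1,1,2\cdot\one)$, whose entries sum to $m$.

\medskip
\textbf{Step 2: The weights.}
The matrix $L=\mathrm{diag}(3/\nu_i)+A$ acts by
\begin{equation}\label{eq:L}
Lb=\Bigl(3b_u+b_{u'}+\sigma\cdot\beta,\;\;-b_u+3b_{u'}-\sigma\cdot\beta,\;\;\tfrac32\beta+C\beta-(b_u-b_{u'})\sigma\Bigr).
\end{equation}
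We use the inner product $\langle b,b'\rangle=\sum_{i\in I}b_ib'_i/\nu_i$ and its norm $\|\cdot\|$; a dot always denotes the standard inner product. As $A$ is skew-symmetric, $b\cdot Lb=3\|b\|^2$. In particular, $L$ is invertible.

Let $w=\nu+e$ be the solution of $Lw=(3,3,3\cdot\one)$. Then $\|w\|^2=\sum_iw_i$. Expanding both sides gives $\sum_ie_i=-\|e\|^2$, that is,
\begin{equation}\label{eq:total}
\sum_{i\in I}w_i=m-\|e\|^2.
\end{equation}
By \eqref{eq:sigma} and \eqref{eq:L}, $L\nu=(2,4,3\cdot\one)$, so $Le=(1,-1,0)$. The vector $\varphi=(2,-1,2\sigma)$ satisfies
\[
\|\varphi\|^2=m+3\qquad\text{and}\qquad L\varphi=\bigl(m+3,\,-(m+3),\,2C\sigma\bigr).
\]
Hence, $e=(\varphi-\psi)/(m+3)$, where $\psi=(\psi_u,\psi_{u'},\eta)$ solves $L\psi=(0,0,2C\sigma)$. Moreover, \eqref{eq:L} shows that $(Lb)_u-(Lb)_{u'}=2\langle\varphi,b\rangle$ for all $b$. So, $\langle\varphi,\psi\rangle=0$ and
\begin{equation}\label{eq:norm}
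\|e\|^2=\frac{m+3+\|\psi\|^2}{(m+3)^2}.
\end{equation}

\textbf{Step 3: Bounding $\psi$.}
Let $b=\psi+(0,0,\rho)$. By \eqref{eq:sigma} and \eqref{eq:L}, $Lb=(-4,4,\frac52\rho)$. The identity $3\|b\|^2=b\cdot Lb$ therefore reads
\[
3\|\psi\|^2+3\,\eta\cdot\rho+12=-4\psi_u+4\psi_{u'}+\tfrac52\,\eta\cdot\rho+20.
\]
Equivalently, $3\|\psi\|^2=\langle\psi,(-4,4,-\rho)\rangle+8$. The vector $(-4,4,-\rho)$ has norm $6$, so $3\|\psi\|^2\leq6\|\psi\|+8$ and thus $\|\psi\|<3$.

By \eqref{eq:norm}, $\|e\|^2\leq\frac{m+12}{(m+3)^2}<1$. In particular, $|e_i|<\sqrt{\nu_i}\leq\nu_i$, so all $w_i$ are positive. Lemma~\ref{lem:lower} and \eqref{eq:total} complete the proof.
\end{proof}

\begin{proof}[Proof of Claim (3) of Theorem~\ref{thm:main}]
For $m\geq8$, the bounds on $\delta_m$ are Lemmas~\ref{lem:parity} and~\ref{lem:construction}. They imply $\delta_m=\frac1m+O(m^{-2})$, and hence $\frac3{m-\delta_m}=\frac3m+\frac3{m^3}+O(m^{-4})$.

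Now let $m=4$. For the lower bound, apply Lemma~\ref{lem:lower} to the cycle $1\succ2\succ3\succ1$ with $\nu=(2,1,1)$ and $w=\frac17(12,9,6)$. All three constraints hold with equality, so $\opt_4\geq4-\frac79=\frac{29}9$.

For the upper bound, we go through the tournaments on four alternatives. If there is a Condorcet winner, choosing it gives $r=3$. If three alternatives form a cycle and all beat the fourth, the uniform lottery on the cycle gives $r=3$. Up to isomorphism, the only remaining tournament is given by $z\succ y$, $z\succ x_1$, $y\succ x_1$, $x_1\succ x_2$, $x_2\succ z$, and $x_2\succ y$. Here, the lottery with probabilities $\frac39,\frac19,\frac29,\frac39$ on $z,y,x_1,x_2$ has expected majority distance $\frac{10}9$ to each of the four alternatives, so $r=\frac{29}9$. By \eqref{eq:opt}, $\opt_4=\frac{29}9$. This means that $\delta_4=\frac17$, which lies between $\frac1{12}$ and $\frac{16}{49}$ as claimed.
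\end{proof}

\end{document}
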